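\documentclass[sigconf,nonacm]{acmart}
\usepackage{enumitem}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{AutoDebias Revisited: A Short Proof of the Corrected Generalization Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
AutoDebias (Chen et al., SIGIR 2021) trains a recommender on reweighted and imputed logs, and selects the weights and imputations on a small uniform sample. Its main theorem bounds the excess risk by a training term, governed by the mean-square of the weights, plus a selection term. The published derivation passes through several intermediate statements and omits the proof of the concentration step.

We show that the theorem is false as printed, and prove a corrected version by applying one elementary lemma twice. The proof needs only one derivative, Markov's inequality and a union bound. It keeps the hypotheses, the rates and the logarithms, and it uses no upper bound on the weights. The correction doubles the two square roots and takes the mean-square to be a mixture of its sample and expected values. Examples show that neither factor of two can be reduced and that neither part of the mixture can be dropped. The same lemma handles a meta model with inductive bias.
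\end{abstract}

\maketitle

\section{Introduction}

A recommender system learns from feedback that its users and its own past decisions have filtered. Common remedies are to reweight the observed feedback~\cite{schnabel} and to impute the missing feedback. AutoDebias, due to Chen et al.~\cite{chen}, does both, and lets a small uniform sample choose the weights and imputed labels. Its main guarantee~\cite[Lemma~3]{chen} says that the resulting model is nearly as good as the best one in its class. An extension~\cite[Lemma~4]{chen} covers the case where no candidate removes the bias exactly.

The only derivation of these bounds that we know is the original one. It starts from uniform convergence and Hoeffding's inequality, with the proof omitted, and then compares several optima in a corollary and a second lemma. Two obstacles prevent it from being completed:
\begin{itemize}[leftmargin=*]
\item \textbf{Random Weights.} Hoeffding's inequality needs ranges that are fixed before sampling, whereas the weights depend on the sampled feedback. A valid application gives the largest possible squared weight in place of the mean-square.
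\item \textbf{Two Fluctuations.} A learner errs through the difference of two empirical risks. The printed constants pay for the fluctuation of only one.
\end{itemize}

Our proof rests on two observations. (1) The base learner and the meta learner perform the same operation: each picks a candidate that looks at least as good as the best one. A single lemma about risk differences therefore serves both. (2) The true risk difference of a fixed candidate is not random. If the exponential moment is tuned to this number, a random mean-square can enter the bound at no cost.

The most relevant tool is an exponential inequality of Delyon~\cite{delyon}. We reprove the case we need, so that no concentration result is imported. We stress that the inequality printed in~\cite{chen} has a counterexample. What we prove is its corrected form.

The contributions are as follows:
\begin{itemize}
\item Giving a short, self-contained proof of both conclusions of the main theorem, in corrected form.
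\item Deriving the bound with inductive bias from the same lemma.
\item Refuting the printed bounds, and supporting each correction with an example.
\end{itemize}

\section{Preliminary}

This section fixes the setting and records the published claims.

\subsection{Task Formulation}

Write $z=(u,i,r)$ for a user, an item and a label. The training set $D_T=(z_k)_{k\le n_T}$ is drawn i.i.d.\ from $p_T$. Independently, the uniform set $D_U$, of size $n_U$, is drawn i.i.d.\ from $p_U$. The loss $\delta$ takes values in $[0,\rho]$, where $\rho>0$. For a model $f$ in a finite class $\F$, put
\[
\delta_f(z)=\delta(f(u,i),r),\qquad L(f)=\E_{p_U}\delta_f ,
\]
and let $f^*$ minimize the true risk $L$ over $\F$.

A debiasing parameter is a triple $\phi=(w,v,m)$, written $(w^{(1)},w^{(2)},m)$ in~\cite{chen}. It defines the empirical risk
\[
\hat L_T(f|\phi)=\frac1{n_T}\sum_{k}w(z_k)\delta_f(z_k)
+\sum_{u,i}v_{ui}\,\delta_f(u,i,m_{ui}).
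\]
Here $w$ is a fixed function of $z$ with $\E_{p_T}w^2<\infty$, which is automatic when users, items and labels are finite in number. The imputation parameters $v,m$ may depend on $D_T$. As in~\cite{chen}, $\phi^*=(w^*,v^*,m^*)$ is a nonrandom parameter that removes the bias:
\begin{equation}\label{eq:unb}
\E\,\hat L_T(f|\phi^*)=L(f)\qquad\text{for all }f\in\F .
\end{equation}
Let $\Phi$ be a finite set of parameters, and let $\hat L_U$ be the average loss on $D_U$. The \emph{base learner} and the \emph{meta learner} return
\[
\hat f(\phi)\in\arg\min_{f\in\F}\hat L_T(f|\phi),\qquad
\hat\phi\in\arg\min_{\phi\in\Phi}\hat L_U(\hat f(\phi)).
\]
Ties are broken arbitrarily, except that the base learner does not see $D_U$. Finally, $\phi^o$ denotes a minimizer of $L(\hat f(\phi))$ over $\Phi$. It is a function of $D_T$.

\subsection{The Published Bounds}

Fix $\eta\in(0,1)$ and set
\[
A=\sqrt{\frac{S\rho^2}{2n_T}\log\frac{4|\F|}{\eta}},\qquad
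B=\sqrt{\frac{\rho^2}{2n_U}\log\frac{4|\Phi|}{\eta}}.
\]
In~\cite{chen}, $S$ is called the mean-square of the weights but is displayed as the sum $\sum_k w(z_k)^2$. We consider both readings.

Lemma~3 of~\cite{chen} asserts that if $\phi^*\in\Phi$, then with probability at least $1-\eta$ both
\[
L(\hat f(\hat\phi))-L(f^*)\quad\text{and}\quad
|L(\hat f(\hat\phi))-L(\hat f(\phi^*))|
\]
are less than $A+B$. Lemma~4 of~\cite{chen} drops the assumption $\phi^*\in\Phi$ and bounds the first quantity by
\[
A+B+(\Delta_1+\Delta_2)\rho+\Delta_m\rho_d .
\]
Here $\rho_d$ bounds the gradient of the loss, $S$ is evaluated at $\phi^o$, and the $\Delta$'s measure the distance from $\phi^o$ to $\phi^*$ (see Section~\ref{sec:theory}). That lemma omits the confidence level and has $\rho$ for $\rho^2$ in $A$. We treat both as misprints.

\section{A General Selection Lemma}

This section proves the only concentration result that we use, and then identifies its sources.

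\subsection{Bounding the Risk Difference}

Let $z_1,\dots,z_n$ be i.i.d. The \emph{mixed mean-square} of a square-integrable function $w$ is
\begin{equation}\label{eq:V}
V=\frac13\cdot\frac1n\sum_{k}w(z_k)^2+\frac23\,\E w^2 .
\end{equation}

\begin{lem}\label{lem}
\textbf{Selection bound.} For each $h$ in a finite set $H$, let $c_h$ be a constant and $g_h$ a function with $|g_h|\le\rho|w|$. Put
\[
\hat G_h=c_h+\frac1n\sum_k g_h(z_k),\qquad G_h=\E\hat G_h .
\]
Let $t>0$. With probability at least $1-|H|e^{-t}$, every $h$ with $\hat G_h\le0$ satisfies $G_h\le\rho\sqrt{2Vt/n}$, strictly if $V>0$.
\end{lem}

\begin{proof}
For all real $x$ we have $e^{x-x^2/6}\le 1+x+x^2/3$. Indeed, $q=1+x+x^2/3$ is positive, and $\log q-x+x^2/6$ vanishes at $0$ and has derivative $x^3/(9q)$.

Fix $h$ and drop the subscript. Only the case $G>0$ needs proof. Put $\lambda=2t/(nG)$. Taking $x=-\lambda g$ and using $g^2\le\rho^2w^2$ gives
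\begin{align*}
\E\, e^{-\lambda g-\lambda^2\rho^2w^2/6}
&\le 1-\lambda\E g+\lambda^2\rho^2\E w^2/3\\
&\le e^{-\lambda\E g+\lambda^2\rho^2\E w^2/3}.
\end{align*}
Multiplying over the $n$ independent points, we get $\E e^{Y}\le1$ for
\[
Y=\lambda n(G-\hat G)-\lambda^2n\rho^2V/2 .
\]
If $\hat G\le0$ and $G\ge\rho\sqrt{2Vt/n}$, then $Y\ge 2t-t=t$. By Markov's inequality this has probability at most $e^{-t}$. Sum over $h$.
\end{proof}

\subsection{Link to Related Work}

\noindent\textbf{Exponential moment.} The scalar inequality and the proportions in~\eqref{eq:V} come from Delyon~\cite[Proposition~12]{delyon}; see also~\cite[Lemma~5]{wang}. Those works apply the inequality to centered variables. We leave $g$ uncentered, so that $g^2\le\rho^2w^2$ can be used directly.

\smallskip
\noindent\textbf{Choice of $\lambda$.} It is standard to bound the event that a deviation is large while a variance proxy stays below a fixed level~\cite{bercu}. It is also standard to compare each bad candidate directly with an optimal one~\cite{kleywegt}. Lemma~\ref{lem} joins the two devices: the candidate itself supplies the fixed level, namely $nG_h^2/(2t\rho^2)$. For this reason no union bound over the possible sizes of $V$ is needed.

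\section{Theoretical Analysis}\label{sec:theory}

We use Lemma~\ref{lem} to settle two questions. (1) How close to optimal is AutoDebias when $\phi^*\in\Phi$? (2) What is lost when $\phi^*\notin\Phi$?

\textbf{Addressing question (1).} Let $V(\phi)$ be the mixed mean-square~\eqref{eq:V} of the weight function of $\phi$ on $D_T$. Define
\[
\eps_T(V)=\rho\sqrt{\frac{2V}{n_T}\log\frac{4|\F|}{\eta}},\qquad
\eps_U=\rho\sqrt{\frac{2}{n_U}\log\frac{4|\Phi|}{\eta}} .
\]
Thus $\eps_U=2B$, and $\eps_T(V)$ is $2A$ with $V$ in place of $S$.

\begin{thm}\label{thm:main}
\textbf{Corrected generalization bound.} If $\phi^*\in\Phi$, then with probability at least $1-\eta/2$,
\begin{align*}
L(\hat f(\hat\phi))-L(f^*)&<\eps_T(V(\phi^*))+\eps_U,\\
|L(\hat f(\hat\phi))-L(\hat f(\phi^*))|&<\eps_T(V(\phi^*))+\eps_U .
\end{align*}
\end{thm}

\begin{proof}
\emph{Base learner.} Write $d_f=\delta_f-\delta_{f^*}$, so that $|d_f|\le\rho$. Apply Lemma~\ref{lem} to $D_T$ with $H=\F$, $t=\log(4|\F|/\eta)$, weight $w^*$, and
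\begin{equation}\label{eq:c}
g_f=w^*d_f,\qquad c_f=\sum_{u,i}v^*_{ui}\,d_f(u,i,m^*_{ui}).
\end{equation}
Then $\hat G_f=\hat L_T(f|\phi^*)-\hat L_T(f^*|\phi^*)$ is nonpositive at $f=\hat f(\phi^*)$, and $G_f=L(f)-L(f^*)$ by~\eqref{eq:unb}. Except with probability $\eta/4$,
\begin{equation}\label{eq:base}
L(\hat f(\phi^*))\le L(f^*)+\eps_T(V(\phi^*)).
\end{equation}

\emph{Meta learner.} Condition on $D_T$. Apply Lemma~\ref{lem} to $D_U$ with $H=\Phi$, $t=\log(4|\Phi|/\eta)$, weight $1$, $c_\phi=0$ and $g_\phi=\delta_{\hat f(\phi)}-\delta_{\hat f(\phi^o)}$. Here $V=1$ and $\hat G_{\hat\phi}\le0$. Except with probability $\eta/4$,
\begin{equation}\label{eq:meta}
L(\hat f(\hat\phi))<\min_{\phi\in\Phi}L(\hat f(\phi))+\eps_U .
\end{equation}

By~\eqref{eq:base} and~\eqref{eq:meta}, the excess risks of $\hat f(\hat\phi)$ and $\hat f(\phi^*)$ over $f^*$ both lie in $[0,\ \eps_T(V(\phi^*))+\eps_U)$. Both claims follow.
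\end{proof}

Since $V\le\sup w^2$, the theorem contains the bound that a routine use of Hoeffding's inequality would give. Since $V$ and the sample mean-square have the same expectation, it also has the dependence on the weights that~\cite{chen} describes in words. If $S$ is read literally as a sum, our training term is typically much smaller than the printed one. Indeed, $\eps_T(V)\le A$ as soon as $n_T\ge4$ and $S\ge4\E w^2$, whereas $\E S=n_T\E w^2$.

\textbf{Addressing question (2).} Suppose that $\delta$ is $\rho_d$-Lipschitz in the label. For $\phi=(w,v,m)$ define
\begin{gather*}
\Delta_1=\E_{p_T}|w-w^*|,\qquad
\Delta_2=\sum_{u,i}|v_{ui}-v^*_{ui}|,\\
\Delta_m=\sum_{u,i}|v^*_{ui}|\,|m_{ui}-m^*_{ui}|,\\
\beta(\phi)=(\Delta_1+\Delta_2)\rho+2\Delta_m\rho_d .
\end{gather*}
If $v$ or $m$ depends on $D_T$, take the suprema of $\Delta_2$ and $\Delta_m$ over training sets, so that $\beta(\phi)$ is not random. When $w^*=p_U/p_T>0$, the quantity $\Delta_1$ is the sum of $p_U(z)|1-w(z)/w^*(z)|$ over the support of $p_T$. In~\cite{chen} it is called an expected deviation, although the sum is printed over the sample.

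\begin{thm}\label{thm:bias}
\textbf{Corrected bound with inductive bias.}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For each fixed $\phi\in\Phi$, with probability at least $1-\eta/2$,
\begin{equation}\label{eq:bias}
L(\hat f(\hat\phi))<L(f^*)+\eps_T(V(\phi))+\eps_U+\beta(\phi).
\end{equation}
\item For each $\phi\in\Phi$, let $\bar V(\phi)\ge0$ be a number such that $\Pr[V(\phi)>\bar V(\phi)]\le\eta/2$. With probability at least $1-\eta$, inequality~\eqref{eq:bias} with $\bar V$ in place of $V$ holds for all $\phi\in\Phi$ at once, and in particular for $\phi^o$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Put $b=\Delta_2\rho+2\Delta_m\rho_d$, which we may assume finite. The function $d_f$ is bounded by $\rho$ and is $2\rho_d$-Lipschitz in the label. Replacing first $v$ by $v^*$ and then $m$ by $m^*$ gives
\[
\sum_{u,i}v_{ui}\,d_f(u,i,m_{ui})\ge c_f-b,
\]
with $c_f$ as in~\eqref{eq:c}. Repeat the base learner step with weight $w$, functions $g_f=wd_f$ and constants $c_f-b$. Now
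\begin{align*}
\hat G_f&\le\hat L_T(f|\phi)-\hat L_T(f^*|\phi),\\
G_f&\ge L(f)-L(f^*)-\Delta_1\rho-b .
\end{align*}
Hence $L(\hat f(\phi))\le L(f^*)+\eps_T(V(\phi))+\beta(\phi)$, except with probability $\eta/4$. Combine this with~\eqref{eq:meta}, whose proof did not use $\phi^*\in\Phi$.

(b) Apply (a) to a minimizer of the nonrandom quantity $\eps_T(\bar V(\phi))+\beta(\phi)$. For this one parameter, $V\le\bar V$ except with probability $\eta/2$.
\end{proof}

The qualitative message of~\cite{chen} therefore survives. The meta learner competes with the best balance between bias and weight size that $\Phi$ offers.

\section{Counterexamples}

The proofs above do not depend on this section. Its purpose is to explain why the statements had to change:
\begin{itemize}
\item[\textbf{RQ1:}] Do the bounds hold as printed?
\item[\textbf{RQ2:}] Can the factors of two be reduced?
\item[\textbf{RQ3:}] Are the changes to $S$ and $\Delta_1$ needed?
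\end{itemize}

\subsection{Setup}

There is one user and there are $N$ items, uniform under $p_U$. Labels lie in $\{0,1\}$ and imputed labels in $[0,1]$. The class $\F$ consists of the constant predictors $f_0=0$ and $f_1=1$. The loss is $\delta(a,r)=|a-r|$, so $\rho=\rho_d=1$ and $\delta_{f_0}-\delta_{f_1}=2r-1$.

Unless stated otherwise, $v=v^*=0$, $w^*=p_U/p_T$ and $p_U(r=1|i)=(1+\gamma)/2$ with $\gamma>0$. Then $f^*=f_1$, and $f_0$ has excess risk $\gamma$.

\subsection{The Printed Bounds (RQ1)}\label{sec:rq1}

Let $p_T$ be $p_U$ conditioned on item $1$, and let $n_T=1$. Condition~\eqref{eq:unb} holds for
\[
w^*=\frac1N,\qquad v^*_{ui}=\frac{\mathbf I[i\ne1]}N,\qquad m^*_{ui}=\frac{1+\gamma}2 .
\]
Let $\Phi=\{\phi^*,\phi'\}$, where $\phi'$ differs from $\phi^*$ only in imputing $(1-\gamma)/2$. If $(N-1)\gamma>1$, the imputed term outweighs the training point, so $\hat f(\phi^*)=f_1$ and $\hat f(\phi')=f_0$. AutoDebias then returns $f_0$ whenever zeros form a strict majority of the labels in $D_U$. Under either reading, $S=N^{-2}$.

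Take $N=100$, $\gamma=0.8$, $n_U=7$ and $\eta=0.002$. The excess risk equals $0.8$ with probability at least
\[
\binom74(0.1)^4(0.9)^3>0.0025>\eta .
\]
However,
\[
A+B=\frac1{100}\sqrt{\frac{\log4000}{2}}+\sqrt{\frac{\log4000}{14}}<0.791 .
\]
Both conclusions of~\cite[Lemma~3]{chen} fail. Since $\phi^o=\phi^*$, all the $\Delta$'s vanish, and~\cite[Lemma~4]{chen} fails too.

\subsection{The Factors of Two (RQ2)}\label{sec:rq2}

\textbf{Selection term.} In the same example put $\gamma=x/\sqrt{n_U}$ and $\eta=Q(x)/2$, where $Q$ is the standard normal upper tail. By the central limit theorem, the probability of a majority of zeros tends to $Q(x)>\eta$ as $n_U\to\infty$. Since $\log(1/Q(x))\sim x^2/2$, the ratio $\eps_U/\gamma=\sqrt{2\log(8/\eta)}/x$ tends to $1$ as $x\to\infty$. Taking $N$ large makes the training term negligible. So $\eps_U$ cannot be multiplied by any constant below $1$.

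\textbf{Training term.} Take $p_T=p_U$ and $\Phi=\{\phi^*\}$, so that $V=1$ and the base learner takes a majority vote. Put $\gamma=x/\sqrt{n_T}$ and let $n_U\to\infty$. The same calculation shows that $\eps_T$ cannot be multiplied by any constant below $1$.

\textbf{Imputed labels.} In Section~\ref{sec:rq1} take $\gamma=1$. Let $\Phi$ contain a single parameter, which differs from $\phi^*$ only in imputing $1/2-1/N$. The empirical risk of $f_0$ minus that of $f_1$ is $(2-N)/N^2$, so the excess risk is $1$ for $N\ge3$. As $N,n_U\to\infty$, we have $\Delta_m\to1/2$ and all other terms vanish. The coefficient of $\Delta_m\rho_d$ must be at least $2$.

\subsection{The Weight Statistics (RQ3)}

In each example, $n_U$ is chosen last and so large that $\eps_U$ is negligible.

\textbf{The sample mean-square alone.} Give item $1$ the label $0$ and all other items the label $1$. Let $p_T$ put mass $1/2$ on item $1$ and spread the rest evenly. Take $\Phi=\{\phi^*\}$, $n_T=1$ and $\eta=1/4$. With probability $1/2$ the sample is item $1$. Then $S=4/N^2$, while the excess risk is $1-2/N$. Letting $N\to\infty$ shows that no constant multiple of $A+B$ is a valid bound.

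\textbf{The expected mean-square alone.} Take $N=1$, $\Phi=\{\phi^*\}$ and $n_T=n\ge3$, with $p_U(r=0)=1/n$ and $p_T(r=0)=1/n^2$. The label $0$ has weight $n$ and the label $1$ has weight below $1$, so $\E(w^*)^2<2$. One zero in the sample forces the output $f_0$, with excess risk $1-2/n$. This has probability greater than $\eta=1/(2n)$, yet $\eps_T(2)\to0$ as $n\to\infty$.

\textbf{Summing $\Delta_1$ over the sample.} Take $\gamma=1/3$. Let $p_T$ be uniform on items with $p_T(r=1|i)=1/3$, and let $\Phi$ contain only the constant weight $w=1/n_T$. As $n_T\to\infty$, the excess risk is $1/3$ with probability tending to $1$, and the training term vanishes. Each summand $p_U|1-w/w^*|=|p_U-wp_T|$ is at most $1/N$. For $N=n_T^2$, the sum over the sample vanishes as well.

\textbf{Evaluating $V$ at $\phi^o$.} One cannot simply put $V$ for $\bar V$ in Theorem~\ref{thm:bias}(b). Take $p_T=p_U$, $\gamma=x/\sqrt{n_T}$ and $\eta=Q(x)/2$. Let $\Phi$ consist of the weights $1-\mathbf I[i\in J,\ r=1]$ for all item sets $J$ with $|J|\le n_T$. If zeros form a strict majority in $D_T$, every parameter yields $f_0$, so each is an admissible $\phi^o$. Choose the one whose $J$ is the set of sampled items. It has $\Delta_1\le n_T/N$, and it has $V\le0.9$ if at most $70\%$ of the sampled labels are zeros. The probability that the fraction of zeros lies in $(0.5,0.7]$ tends to $Q(x)>\eta$. As in Section~\ref{sec:rq2}, $\eps_T(0.9)/\gamma\to\sqrt{0.9}$, so the bound fails once $x$, then $n_T$, then $N$ are large.

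\section{Related Work}

\textbf{Bounds for debiased recommendation.} The closest predecessor of the AutoDebias bounds is the analysis of propensity-weighted learning by Schnabel et al.~\cite[Theorems~4.2 and~5.2]{schnabel}, which already separates a bias term from a sampling term. Their sampling term resembles $A$. However, it compares the true and empirical risks of the same model, and its sum runs over all user-item pairs, observed or not. It therefore meets neither obstacle from the introduction. Later works~\cite{xiao,liu} give bounds of other forms for learning with uniform data.

\textbf{Weighted and bi-level learning.} Cortes et al.~\cite{cortes} give examples in which importance weighting fails, and prove guarantees under a second moment condition. Data-dependent bounds for unbounded weights appear in off-policy evaluation and learning~\cite{kuzborskij,jin}. Step~\eqref{eq:meta} is the classical hold-out bound~\cite{shalev}. Bao et al.~\cite{bao} study the generalization of gradient-based bi-level methods through stability.

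\section{Conclusion and Future Work}

The generalization bound of AutoDebias fails as printed. Once its constants and its mean-square are corrected, it follows from two applications of one elementary lemma, and both leading constants are optimal. A perturbation of the same argument gives the bound with inductive bias.

Like the bounds in~\cite{chen}, ours concern exact minimizers over finite classes. It remains to find an equally short analysis of the alternating gradient updates used in practice.

\begin{thebibliography}{99}

\bibitem{bao} F. Bao, G. Wu, C. Li, J. Zhu, and B. Zhang. 2021. Stability and Generalization of Bilevel Programming in Hyperparameter Optimization. arXiv:2106.04188.

\bibitem{bercu} B. Bercu and A. Touati. 2008. Exponential Inequalities for Self-Normalized Martingales with Applications. \emph{Ann. Appl. Probab.} 18, 1848--1869.

\bibitem{chen} J. Chen, H. Dong, Y. Qiu, X. He, X. Xin, L. Chen, G. Lin, and K. Yang. 2021. AutoDebias: Learning to Debias for Recommendation. In \emph{SIGIR}. arXiv:2105.04170.

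\bibitem{cortes} C. Cortes, Y. Mansour, and M. Mohri. 2010. Learning Bounds for Importance Weighting. In \emph{NIPS}, 442--450.

\bibitem{delyon} B. Delyon. 2009. Exponential Inequalities for Sums of Weakly Dependent Variables. \emph{Electron. J. Probab.} 14, 752--779.

\bibitem{jin} Y. Jin, Z. Ren, Z. Yang, and Z. Wang. 2022. Policy Learning ``without'' Overlap: Pessimism and Generalized Empirical Bernstein's Inequality. arXiv:2212.09900.

\bibitem{kleywegt} A. J. Kleywegt, A. Shapiro, and T. Homem-de-Mello. 2002. The Sample Average Approximation Method for Stochastic Discrete Optimization. \emph{SIAM J. Optim.} 12, 479--502.

\bibitem{kuzborskij} I. Kuzborskij and C. Szepesv\'ari. 2019. Efron-Stein PAC-Bayesian Inequalities. arXiv:1909.01931.

\bibitem{liu} D. Liu et al. 2023. Bounding System-Induced Biases in Recommender Systems with a Randomized Dataset. arXiv:2303.11574.

\bibitem{schnabel} T. Schnabel, A. Swaminathan, A. Singh, N. Chandak, and T. Joachims. 2016. Recommendations as Treatments: Debiasing Learning and Evaluation. In \emph{ICML}. arXiv:1602.05352.

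\bibitem{shalev} S. Shalev-Shwartz and S. Ben-David. 2014. \emph{Understanding Machine Learning: From Theory to Algorithms}. Cambridge University Press.

\bibitem{wang} H. Wang and A. Ramdas. 2023. Catoni-Style Confidence Sequences for Heavy-Tailed Mean Estimation. \emph{Stochastic Process. Appl.} arXiv:2202.01250.

\bibitem{xiao} T. Xiao et al. 2022. Reconsidering Learning Objectives in Unbiased Recommendation with Unobserved Confounders. arXiv:2206.03851.

\end{thebibliography}

\end{document}
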